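# Optimal Decision Trees Without the Logarithm: Signal-to-Noise Penalties and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Ghosh and Tan (2026) proved an oracle inequality for empirical risk minimization (ERM) regression trees in which every leaf costs $\log(nd)/n$. They deduced rates over piecewise sparse heterogeneous anisotropic Besov (PSHAB) classes that are minimax up to a power of $\log(nd)$. We show that this loss comes from regularizing by the number of leaves, and we remove it. Our penalty charges each split the logarithm of its signal-to-noise ratio, plus the logarithm of a recency rank of its variable. Thresholds remain unrestricted, and the resulting oracle inequality holds for every covariate distribution. Its remainder is never of larger order than the earlier one, and can be smaller by the full factor $\log(nd)$. We use it to determine the minimax risk over PSHAB classes up to constants, uniformly in the sample size, the dimension and the number of pieces. The rate contains the variable selection term that Xu, Ghosh and Tan conjectured. A robust variant attains the same rate when the noise has only a bounded conditional variance.

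## 1 Introduction

A regression tree divides the covariate space by axis-parallel cuts and predicts a constant on each cell. Trees were traditionally grown greedily (Breiman et al., 1984), but can now often be optimized globally (Bertsimas and Dunn, 2017). This raises the question of which criterion should be optimized. The usual choice is the empirical risk, with a cap or a penalty on the number of leaves.

Donoho (1997) analyzed such a criterion for dyadic trees, and Chatterjee and Goswami (2021) for general trees on a lattice. The strongest random design results that we know of are those of Xu, Ghosh and Tan (2026), cited below as XGT. With $n$ observations in dimension $d$, their ERM tree competes with every $L$-leaf tree up to a remainder of order $L\log(nd)/n$. On a PSHAB class with sparsity $s$ and harmonic smoothness $\bar\alpha$, it has excess risk of order at most
$$
\big(\log(nd)/n\big)^{2\bar\alpha/(s+2\bar\alpha)}.
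$$

Their theory leaves three gaps. First, their lower bound has no logarithm, and the discrepancy is polynomial in $n$ when $\log d$ is. Second, the lower bound contains no cost for finding the relevant variables, for which they conjecture an additive term. Third, their rate deteriorates polynomially under heavy-tailed noise.

We close these gaps for regression. The starting point is that a threshold need not be located precisely if the fitted values on its two sides are close. Likewise, a variable that was just used need not be selected afresh from $d$ candidates. We define an explicit complexity $\Gamma$ that accounts for both effects, and prove an oracle inequality with $\Gamma$ in place of $L\log(nd)$ (Theorem 3.1). The proof encodes trees by sample ranks and uses Tukey's statistically equivalent blocks.

We then show that the new estimator is minimax up to constants (Theorems 6.1 and 6.3). For $B$ comparable pieces, the rate is
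$$
\min\Big\{1,\ \Big(\frac Bn\Big)^{2\bar\alpha/(s+2\bar\alpha)}+\frac{B\log(ed)}n\Big\}.
$$
Changing the criterion is necessary, since leaf counting loses the logarithmic factor even when the number of leaves is chosen with hindsight (Theorem 6.6). Finally, we extend the oracle inequality to noise with two moments (Theorem 8.2).

## 2 Trees and their complexity

### 2.1 Problem formulation

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)\in[0,1]^d\times\mathbb R$, with $n\ge2$. Write $\mu$ for the law of $\mathbf X$, $f^*(\mathbf x)=\mathbb E\{Y\mid \mathbf X=\mathbf x\}$ and $\xi=Y-f^*(\mathbf X)$. We always assume $|f^*|\le M$. The noise is *$K$-sub-Gaussian* if $\mathbb E\{e^{\theta\xi}\mid\mathbf X\}\le e^{\theta^2K^2/2}$ for all real $\theta$. The excess risk and the empirical risk are
$$
\mathcal E(f)=\|f-f^*\|_2^2,\qquad \widehat R(f)=\frac1n\sum_{i=1}^n(Y_i-f(\mathbf X_i))^2,
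$$
where $\|\cdot\|_2$ is the norm of $L^2(\mu)$.

### 2.2 Notation

We write $N(A)$ for the number of sample points in $A$, and $|A|$ for its volume. Sums over the sample are unnormalized:
$$
\|h\|_{\mathcal X}^2=\sum_ih(\mathbf X_i)^2,\qquad \langle\xi,h\rangle_{\mathcal X}=\sum_i\xi_ih(\mathbf X_i).
$$
Constants $c,C>0$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend only on the parameters listed in the statement being proved.

### 2.3 Decision trees

A *tree function* $f$ is specified by a finite binary tree, a coordinate $j_t$ and a real threshold $\tau_t$ at each internal node $t$, and a value in $[-M,M]$ at each leaf. The root has cell $[0,1]^d$. The children $t-$ and $t+$ of a node with cell $A_t$ have cells $A_t\cap\{x_{j_t}\le\tau_t\}$ and $A_t\cap\{x_{j_t}>\tau_t\}$. Cells may be empty, and we regard the tree as part of $f$.

Let $L(f)$ be the number of leaves. Let $\mathcal F$ be the set of all tree functions, and $\mathcal F_L$ those with at most $L$ leaves. Sums over $t$ run over internal nodes, and sums over $\ell$ over leaves.

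We attach two numbers to each internal node.

* The *oscillation* $\omega_t$ is the largest minus the smallest leaf value below $t$.
* The *recency rank* $r_t\in\{1,\dots,d\}$ is defined as follows. Start with the list $(1,\dots,d)$ and visit the internal nodes in depth-first preorder. At $t$, record the position $r_t$ of $j_t$ in the list, and then move $j_t$ to the front.

The second rule is the move-to-front code of Bentley et al. (1986). The ranks determine the coordinates.

**Definition 2.1 (Complexity).** Fix $\sigma\ge2M$. For a finite measure $\nu$, put $\nu_t=\nu(A_t)$ and
$$
z_t(\nu)=\min\Big\{\frac{\nu_t\,\omega_t^2}{\sigma^2},\ \nu_{t-},\ \nu_{t+}\Big\},\qquad
\Gamma(f;\nu)=L(f)+\sum_t\log\big\{r_t\,(1+z_t(\nu))\big\}.
$$
The *empirical complexity* is $\widehat\Gamma(f)=\Gamma(f;N)$. The *population complexity* is $\Gamma(f)=\Gamma(f;n\mu)$.

Thus $z_t(N)$ is a signal-to-noise ratio for the cell being split, capped by the size of its smaller child.

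**Lemma 2.2.** For every tree function $f$ and finite measures $\nu,\nu'$, the following hold.

(i) $\sum_t\log(1+\min\{\nu_{t-},\nu_{t+}\})\le\sum_\ell\log(2+2\nu_\ell)$.

(ii) If $\nu$ has total mass $n$ and $L(f)\le L\le n$, then $\Gamma(f;\nu)\le3L\log(edn/L)$.

(iii) $\Gamma(f;\nu')\le\Gamma(f;\nu)+3L(f)+4E$, where $E=\sum_\ell(\nu'_\ell-2\nu_\ell)_+$.

*Proof.* (i) Let $a_t$ be the sum of $1+\nu_\ell$ over the leaves below $t$. Then $1+\min\{\nu_{t-},\nu_{t+}\}\le2a_{t-}a_{t+}/a_t$. The product of these bounds telescopes to $2^{L(f)-1}\prod_\ell(1+\nu_\ell)/a_{\rm root}$.

(ii) For $L=L(f)$, part (i) and Jensen's inequality give $\Gamma(f;\nu)\le L\log\{ed(2+2n/L)\}\le3L\log(edn/L)$. The last expression is increasing in $L\in[1,n]$.

(iii) Call a node $x$, internal or not, overloaded if $\nu'_x>4\nu_x$. Let $\mathcal U$ be the set of overloaded nodes with no overloaded strict ancestor. Their cells are disjoint and satisfy $\nu'_x\le2(\nu'_x-2\nu_x)$, so $\sum_{x\in\mathcal U}\nu'_x\le2E$.

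By (i), the nodes in the subtrees rooted in $\mathcal U$ contribute at most $L(f)\log2+2E$ to $\sum_t\log(1+z_t(\nu'))$. The parents of nodes in $\mathcal U$ contribute at most $2E$. At every other node, $z_t(\nu')\le4z_t(\nu)$. Adding the three bounds proves the claim. ∎

**Definition 2.3 (Penalized ERM tree).** For $\lambda>0$, let $\hat f_\lambda$ be any solution of
$$
\min_{f\in\mathcal F}\ \widehat R(f)+\lambda\widehat\Gamma(f).
$$

A solution exists. Indeed, $\widehat\Gamma(f)\ge L(f)$, so only finitely many labelled shapes and allocations of the sample compete, and for each of them the criterion is continuous in the leaf values. The criterion depends on the thresholds only through the allocation of the sample.

## 3 Oracle inequalities

**Theorem 3.1 (Oracle inequality).** Suppose that the noise is $K$-sub-Gaussian and $\sigma\ge2M+K$. There is a universal constant $C$ such that the following holds for every covariate distribution. Let $0<\delta<1$ and $\lambda\ge C\sigma^2/(\delta n)$. For every $u\ge0$, with probability at least $1-e^{-u}$,
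$$
\mathcal E(\hat f_\lambda)\le\frac{1+\delta}{1-\delta}\,\inf_{f\in\mathcal F}\Big\{\mathcal E(f)+C\lambda\big(\Gamma(f)+u\big)\Big\}.\tag{1}
$$
The same holds if $\mathcal F$ is replaced by $\mathcal F_L$ both in Definition 2.3 and in (1).

The proof is in Section 7.

**Remark 3.2 (Comparison with leaf counting).** Take $\sigma=2M+K$ and the smallest permitted $\lambda$. By Lemma 2.2(ii), the right side of (1) is at most
$$
\frac{1+\delta}{1-\delta}\min_{L\le n}\Big\{\inf_{f\in\mathcal F_L}\mathcal E(f)+\frac{C(M+K)^2\,(L\log(edn/L)+u)}{\delta n}\Big\}.
$$
So $\hat f_\lambda$ has the guarantee of XGT's Theorem 3.1, under the same assumptions and with a $\lambda$ that does not depend on $u$.

The gain can be the whole logarithm. Let $\mu$ be uniform, $\sigma\asymp1$ and $f^*(\mathbf x)=x_j$. Approximate $f^*$ by a balanced tree with $L=2^J\asymp n^{1/3}$ leaves. A node at depth $k$ has $z_t\lesssim8^{J-k}$, and only the root can have $r_t>1$. Hence $\Gamma\lesssim L+\log d$, in place of $L\log(nd)$.

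**Remark 3.3 (Comparison with related work).** Penalties based on description length go back to Barron and Cover (1991) and Barron, Birgé and Massart (1999). In fixed dimension there are only $e^{O(L)}$ dyadic partitions with $L$ cells. Akakpo (2012) used this to obtain rates without logarithms in density estimation. That count is not available for free thresholds, and in dimension $d$ it still charges $\log d$ per leaf. Theorem 3.1 treats all trees at once. It charges $\log n$ or $\log d$ only at the splits that require it.

## 4 Piecewise sparse heterogeneous anisotropic Besov spaces

Fix $0<p,q\le\infty$. For a function $f$ on a box $G$, let
$$
\Omega_j(f,y)=\sup_{0<h\le y}\|f(\cdot+h\mathbf e_j)-f\|_{L^p(G\cap(G-h\mathbf e_j))}.
$$
If $f$ depends only on the coordinates in $S$, and $\boldsymbol\alpha\in(0,1]^S$, put
$$
\|f\|_{B^{\boldsymbol\alpha}_{p,q}(G)}=\|f\|_{L^p(G)}+\sum_{j\in S}\Big(\int_0^\infty\big(y^{-\alpha_j}\Omega_j(f,y)\big)^q\frac{dy}y\Big)^{1/q},
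$$
with a supremum over $y$ when $q=\infty$.

**Definition 4.1 (PSHAB class, after XGT).** Let $G_1,\dots,G_B$ be the leaf cells of a tree, all of positive volume. Fix radii $\Lambda_b>0$, an integer $1\le s\le d$ and $\bar\alpha\in(0,1]$, and put $\beta=\bar\alpha/s$. The class $\mathcal B$ consists of all $f$ with $|f|\le M$ that have the following property. For each $b$ there are $S_b$ and $\boldsymbol\alpha_b\in(0,1]^{S_b}$ such that $f|_{G_b}$ depends only on the coordinates in $S_b$, and
$$
|S_b|\le s,\qquad\sum_{j\in S_b}\alpha_{bj}^{-1}\le\beta^{-1},\qquad\|f\|_{B^{\boldsymbol\alpha_b}_{p,q}(G_b)}\le\Lambda_b.
$$

The *effective number of leaves* of piece $b$ is
$$
L_b=\big(nv_b/\sigma^2\big)^{1/(1+2\beta)},\qquad\text{where } v_b=\Lambda_b^2|G_b|^{1-2/p}.
$$

**Remark 4.2 (Smoothness one).** For exponents below one, our norm is that of XGT. At $\alpha_j=1$ they use second differences, whereas we keep first differences. Our rates therefore cover Lipschitz pieces (take $q=\infty$), but we make no claim for the larger Zygmund-type spaces.

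## 5 Approximation bounds over PSHAB spaces

To apply Theorem 3.1, we need an approximating tree with small oscillations as well as few leaves. Define
$$
\Psi=\sum_{b=1}^B\min\Big\{n|G_b|,\ L_b+\log(ed)+\log(1+n|G_b|)\Big\}.
$$

**Theorem 5.1 (Approximation).** Suppose that $f^*\in\mathcal B$, that $1/p<\beta+1/2$, and that $\mu$ has a density bounded by $c_{\max}$. Then some $f\in\mathcal F$ satisfies
$$
n\,\mathcal E(f)/\sigma^2+\Gamma(f)\le C\Psi,
$$
where $C$ depends only on $s,\bar\alpha,p,c_{\max}$.

The proof is in Appendix A. Inside a piece, the splits with large signal-to-noise ratio are geometrically rare, so the average split has bounded cost. At most $s$ splits inside a piece pay $\log d$.

## 6 Ideal spatial adaptation

### 6.1 Upper and lower bounds

Theorem 5.1 and Theorem 3.1 with $\delta=1/2$ give the following result at once.

**Theorem 6.1 (Upper bound).** Grant the assumptions of Theorems 3.1 and 5.1, and let $\lambda=C_0\sigma^2/n$ for a sufficiently large universal constant $C_0$. With probability at least $1-e^{-u}$,
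$$
\mathcal E(\hat f_\lambda)\lesssim\frac{\sigma^2(\Psi+u)}n\lesssim\sum_{b=1}^Bv_b^{\frac s{s+2\bar\alpha}}\Big(\frac{\sigma^2}n\Big)^{\frac{2\bar\alpha}{s+2\bar\alpha}}+\frac{\sigma^2\big(B\log\{ed(1+n/B)\}+u\big)}n.\tag{2}
$$
The constants depend only on $s,\bar\alpha,p,c_{\max}$.

**Remark 6.2 (Comparison with the earlier rate).** The bound in XGT's Theorem 6.1 is the first term on the right of (2), multiplied by $(\log(nd)+u)^{2\bar\alpha/(s+2\bar\alpha)}$. Their minimum sample size condition implies that their bound also dominates the second term, up to a constant. Theorem 6.1 needs neither that condition nor their restriction $q\le p$ for $1<p<2$.

Let $\mathcal M_n(\mathcal B)=\inf_{\hat f}\sup_{f^*\in\mathcal B}\mathbb E\,\mathcal E(\hat f)$ be the minimax risk over all estimators when $\xi\sim\mathcal N(0,K^2)$ is independent of $\mathbf X$.

**Theorem 6.3 (Exact minimax rate).** Let $\bar\alpha<1$, $1/p<\beta+1/2$ and $\sigma=2M+K$. Suppose that $\mu$ has a density between $c_{\min}>0$ and $c_{\max}$. Suppose also that, for some $c_0>0$ and every $b$,

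(a) $\Lambda_b\ge c_0M|G_b|^{1/p}$, and

(b) at least $\max\{s,\sqrt d\}$ of the $d$ sides of $G_b$ have length at least $c_0$.

Then
$$
\mathcal M_n(\mathcal B)\asymp\frac{\sigma^2}n\sum_{b=1}^B\min\big\{n|G_b|,\ L_b+\log(ed)\big\},\tag{3}
$$
and the estimator of Theorem 6.1 attains this rate. The constants depend only on $s,\bar\alpha,p,q,c_0,c_{\min},c_{\max}$ and $M/K$.

The proof is in Appendix B.1. Condition (a) says that each Besov ball contains the constant function $c_0M$. Condition (b) holds with $c_0=1$ whenever the tree defining the pieces has depth at most $d-\max\{s,\sqrt d\}$. For fixed $M$, both conditions follow from those of XGT's lower bound, which requires $v_b\asymp1$ and all sides bounded below.

**Example 6.4.** If $|G_b|\asymp1/B$ and $\Lambda_b\asymp M|G_b|^{1/p}$, then (3) reads
$$
\mathcal M_n(\mathcal B)\asymp M^2\min\Big\{1,\ (B/n)^{2\bar\alpha/(s+2\bar\alpha)}+B\log(ed)/n\Big\}.
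$$

**Remark 6.5 (Related minimax theory).** Yang and Tokdar (2015) found a rate of this additive form for a single sparse Hölder function. Jeong and Ročková (2023) obtained nearly minimax rates for piecewise anisotropic Hölder functions with a common set of variables. XGT conjectured an additive term $Bs\log(d/s)/n$ when the variables differ between pieces. Theorem 6.3 confirms this up to constants depending on $s$.

### 6.2 The cost of counting leaves

Let $\check f_L$ be any minimizer of $\widehat R$ over $\mathcal F_L$. The constrained estimator of XGT is such a minimizer, because restricting thresholds to data values does not change the minimum. Their penalized estimator is one too, with a data-dependent $L$.

**Theorem 6.6 (Leaf counting is suboptimal).** Let $\mu$ be uniform and let $\xi\sim\mathcal N(0,1)$ be independent of $\mathbf X$. Take $B=1$, $\Lambda_1=1$, $\bar\alpha<1$ and $0<M\le M_0$, where $M_0$ is a universal constant. There is $c=c(M,s,\bar\alpha,q)>0$ with the following property. If $\log(nd)\le cn$, then for some $f^*\in\mathcal B$, with probability at least $1/2$,
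$$
\mathcal E(\check f_L)\ge c\Big(\frac{\log(nd)}n\Big)^{2\bar\alpha/(s+2\bar\alpha)}\qquad\text{simultaneously for all }L\le\frac{cn}{\log(ed)}.
$$

The proof is in Appendix B.2. Up to a constant, this range includes every $L$ for which the remainder $L\log(nd)/n$ is below one.

As an illustration, let $\log d\asymp n^\gamma$ with $0<\gamma\le s/(s+2\bar\alpha)$. Then Theorem 6.1 gives the rate $n^{-2\bar\alpha/(s+2\bar\alpha)}$, whereas leaf counting multiplies the exponent by $1-\gamma$.

## 7 Uniform concentration and derivation of the oracle inequality

The proof has three steps.

1. **Coding.** We approximate each tree by partitions described through sample ranks, using descriptions of length $O(\widehat\Gamma)$.
2. **Noise.** We chain over descriptions of increasing precision.
3. **Design.** For a fixed description, the cell probabilities have an exact Dirichlet law. This lets us compare empirical and population norms by a union bound.

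The lemmas of this section hold for every $\sigma\ge2M$.

**Removing ties.** Let $F_j$ be the distribution function of $X_j$. With auxiliary independent uniform variables $U_j$, set
$$
\tilde X_j=F_j(X_j-)+U_j\{F_j(X_j)-F_j(X_j-)\}.
$$
Then $\tilde X_j$ is uniform and $X_j=F_j^{-1}(\tilde X_j)$ almost surely. Moreover, $F_j^{-1}(y)\le\tau$ if and only if $y\le F_j(\tau)$. So every tree function of $\mathbf X$ is a tree function of $\tilde{\mathbf X}$ with the same norms and complexities. We may therefore assume that $\mu$ has atomless marginals.

### 7.1 Rank codes

An *instruction of height* $h\in\{1,2,\dots\}$ is one of the following $h+2$ rules for turning an integer $g$ into a pair $(a,b)$:
$$
(h-1,\,h),\qquad(g-h,\,g-h+1),\qquad\big(\lfloor(l-1)g/h\rfloor,\ \lfloor lg/h\rfloor\big)\quad(1\le l\le h).
$$
A *rank code* $c$ is a binary tree with a rank $r_t\in\{1,\dots,d\}$ and an instruction, of height $h_t$, at each internal node. If it has $L$ leaves, its *length* is $|c|=L+\sum_t\log(r_th_t)$. There are at most $4^{L-1}$ shapes with $L$ leaves, and $\sum_rr^{-4}\sum_h3h^{-3}<4$. Hence
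$$
\sum_ce^{-4|c|}\le\sum_{L\ge1}16^{L-1}e^{-4L}<\frac1{30}.\tag{4}
$$

A code acts on the sample from the root downwards. Each node receives a region $I_t$ and an integer *size* $g$. A region of size $g\ge1$ contains $g-1$ sample points, and a region of size zero is empty. The root receives the whole cube, with size $n+1$.

Consider an internal node of size $g\ge1$. Let $j$ be its coordinate, decoded from the ranks, and let $(a,b)$ be given by its instruction. Let $x_{(1)}<\dots<x_{(g-1)}$ be the $j$-th coordinates of the points in $I_t$, and put $x_{(0)}=-\infty$ and $x_{(g)}=\infty$. Define
$$
I_{t-}=I_t\cap\{x_j<x_{(a)}\},\qquad S_t=I_t\cap\{x_{(a)}<x_j<x_{(b)}\},\qquad I_{t+}=I_t\cap\{x_j>x_{(b)}\},
$$
with sizes $a$, $b-a$ and $g-b$. We call $S_t$ the *seam* at $t$. Below a node of size zero, all sizes are zero.

The code is *admissible* if $0\le a<b\le g$ at every internal node of positive size. Sizes and admissibility depend only on $c$ and $n$. From now on all codes are admissible.

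The *blocks* $R_1,\dots,R_m$ of $c$ are the seams and leaf regions of positive size, so $m<2L$. They partition the cube up to a $\mu$-null set. Their sizes $g_i$ sum to $n+1$, and $R_i$ contains $n_i=g_i-1$ sample points. The remaining $m-1$ sample points are the *cut points*.

Let $V_c\subset\mathbb R^n$ be the space of vectors that are constant on the points of each block and arbitrary at the cut points. Then $\dim V_c\le4L$.

**Lemma 7.1 (Coding).** For every $f\in\mathcal F$ and integer $k\ge0$, there are a code $c$ with $L(f)$ leaves and a function $f^{[k]}$ with the following properties. The function $f^{[k]}$ is bounded by $M$, is constant on each block, and equals $f$ outside the blocks. Moreover,
$$
|c|\le2(k+1)\widehat\Gamma(f),\qquad\sum_in_i\sup_{R_i}|f-f^{[k]}|^2\le4^{-k}\sigma^2L(f).\tag{5}
$$
In particular, $\|f-f^{[k]}\|_{\mathcal X}\le2^{-k}\sigma\sqrt{L(f)}$.

*Proof.* Use the shape and ranks of $f$. We choose the instructions from the root downwards so that $I_t\subset A_t$. At a node of size zero, take any instruction of height one.

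At a node of size $g\ge1$, let $i$ be the number of points of $I_t$ with $x_{j_t}\le\tau_t$. Any pair with $0\le a\le i<b\le g$ gives $I_{t\pm}\subset A_{t\pm}$. Write $z=z_t(N)$ and distinguish three cases.

* If $z=N(A_{t-})$, use the first rule with $h=i+1\le1+z$.
* Otherwise, if $z=N(A_{t+})$, use the second rule with $h=g-i\le1+z$.
* Otherwise $z=N(A_t)\omega_t^2/\sigma^2$. Use the third rule with $h=4^k\lceil1+z\rceil$ and the $l$ for which $a\le i<b$.

In the first two cases the seam contains no sample point. In the third it contains $b-a-1\le g/h$ points. Since $g\le N(A_t)+1$ and $\omega_t\le\sigma$, we then have $g\omega_t^2\le(1+z)\sigma^2$. So in all cases $N(S_t)\omega_t^2\le4^{-k}\sigma^2$.

On $S_t$, let $f^{[k]}$ equal any one leaf value below $t$. Elsewhere let it equal $f$. Then $|f-f^{[k]}|\le\omega_t$ on $S_t$, which proves the second bound in (5). The first follows from $h_t\le2\cdot4^k(1+z_t(N))$. ∎

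The next lemma is an instance of the theory of statistically equivalent blocks (Tukey, 1947; Anderson, 1966).

**Lemma 7.2.** For a fixed code, $(\mu(R_1),\dots,\mu(R_m))$ has the Dirichlet law with parameters $(g_1,\dots,g_m)$. Given the cut points and the assignment of observations to blocks, the other observations are independent, and those in $R_i$ have law $\mu_i=\mu(\cdot\mid R_i)$.

*Proof.* We use induction over the nodes. Suppose that, given the past, $I_t$ holds $g-1$ independent points with law $\mu(\cdot\mid I_t)$. The distribution function of $x_j$ under this law is continuous, and maps the $x_{(i)}$ to uniform order statistics. So the three pieces divide $\mu(I_t)$ in proportions that are Dirichlet$(a,b-a,g-b)$, independently of the past, with zero parameters omitted.

Given the new cut points and the assignment to pieces, each remaining point is constrained only to lie in its own piece. This preserves the conditional independence and gives the stated laws. Finally, dividing a Dirichlet coordinate with parameter $g$ by an independent Dirichlet vector with parameter sum $g$ gives the refined Dirichlet vector. ∎

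### 7.2 Deviation bounds

**Lemma 7.3 (Noise).** If the noise is $K$-sub-Gaussian, then with probability at least $1-e^{-u}$, every $f\in\mathcal F$ satisfies
$$
|\langle\xi,f-f^*\rangle_{\mathcal X}|\le CK\sqrt{\widehat\Gamma(f)+u}\,\Big(\|f-f^*\|_{\mathcal X}+\sigma\sqrt{L(f)}\Big).
$$

*Proof.* Condition on the covariates. For a fixed subspace $V\subset\mathbb R^n$, a union bound over a $1/2$-net of its unit sphere shows that, with probability at least $1-e^{-y}$,
$$
|\langle\xi,h\rangle_{\mathcal X}|\le CK\sqrt{\dim V+y}\,\|h\|_{\mathcal X}\quad\text{for all }h\in V.
$$
Apply this to $V_c+V_{c'}+\operatorname{span}(f^*)$ with $y=4|c|+4|c'|+u$. By (4), the bound holds for all pairs of codes with probability at least $1-e^{-u}$.

On the sample,
$$
f-f^*=(f^{[0]}-f^*)+\sum_{k\ge1}(f^{[k]}-f^{[k-1]}).
$$
By Lemma 7.1, the first term has norm at most $\|f-f^*\|_{\mathcal X}+\sigma\sqrt{L(f)}$, and the $k$-th increment has norm at most $3\cdot2^{-k}\sigma\sqrt{L(f)}$. The term with index $k\ge0$ lies in one of the spaces above, with $\dim V+y\le C(k+1)(\widehat\Gamma(f)+u)$. Summing over $k$ proves the lemma. ∎

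**Lemma 7.4 (Design).** With probability at least $1-e^{-u}$, every $f\in\mathcal F$ satisfies
$$
\Big|\sqrt n\,\|f-f^*\|_2-\|f-f^*\|_{\mathcal X}\Big|\le C\sigma\sqrt{\widehat\Gamma(f)+u}.
$$

*Proof.* Write $\|Z\|_{\psi_2}\le b$ if $\mathbb Ee^{Z^2/b^2}\le2$. If $Z_1,\dots,Z_m$ are independent and satisfy this, Markov's inequality gives
$$
\mathbb P\Big\{\sum_iZ_i^2>b^2(m+y)\Big\}\le e^{-y}.\tag{6}
$$
We also use the following implication, valid for $S\ge0$:
$$
\mathbb P\{|S-\mathbb ES|\ge x\}\le2e^{-x^2/(2b(\mathbb ES+x))}\ \text{ for all }x>0\quad\Longrightarrow\quad\big\|\sqrt S-\sqrt{\mathbb ES}\big\|_{\psi_2}\le C\sqrt b.\tag{7}
$$
Indeed, $|\sqrt S-\sqrt{\mathbb ES}|\ge w$ forces $|S-\mathbb ES|\ge w\max\{w,\sqrt{\mathbb ES}\}$, which has probability at most $2e^{-w^2/(4b)}$. By Bernstein's inequality, the hypothesis of (7) holds for sums of independent $[0,b]$-valued variables. It also holds with $b=1$ for gamma variables of unit scale.

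Fix a code $c$ and put $y=4|c|+u$.

*Step 1: Block probabilities.* By Lemma 7.2, $(\mu(R_i))_i$ has the law of $(E_i/\sum_lE_l)_i$, where the $E_i$ are independent gamma variables with shapes $g_i$. By (6) and (7), with probability at least $1-e^{-y}$, the vectors $(\sqrt{E_i})_i$ and $(\sqrt{g_i})_i$ are within Euclidean distance $C\sqrt{m+y}$.

The second vector lies on the sphere of radius $\sqrt{n+1}$. Projecting the first onto this sphere therefore at most doubles their distance. Replacing $n+1$ by $n$ and $g_i$ by $n_i$ adds at most $1+\sqrt m$. So, with probability at least $1-e^{-y}$,
$$
\sum_i\Big(\sqrt{n\mu(R_i)}-\sqrt{n_i}\Big)^2\le C(m+y).
$$
Let $\nu=\sum_in_i\mu_i$. For every function $h$ with $|h|\le2M$, the triangle inequality in $\mathbb R^m$ then gives
$$
\big|\sqrt n\|h\|_2-\|h\|_{L^2(\nu)}\big|\le CM\sqrt{m+y}.\tag{8}
$$

*Step 2: Inside the blocks.* Condition as in Lemma 7.2, and define
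$$
\Delta_i=\sup_{a\in\mathbb R}\bigg|\Big(\sum_{\mathbf X_l\in R_i}(a-f^*(\mathbf X_l))^2\Big)^{1/2}-\sqrt{n_i}\,\|a-f^*\|_{L^2(\mu_i)}\bigg|.
$$
This is zero if $n_i=0$. Otherwise, let $\theta$ and $\varsigma^2$ be the mean and variance of $f^*$ under $\mu_i$. Put $W_l=f^*(\mathbf X_l)-\theta$, and let $\bar W$ be their average over the block. The two quantities being compared are the square roots of
$$
n_i(a-\theta-\bar W)^2+\sum_l(W_l-\bar W)^2\qquad\text{and}\qquad n_i(a-\theta)^2+n_i\varsigma^2.
$$
By the triangle inequality,
$$
\Delta_i\le2\sqrt{n_i}\,|\bar W|+\Big|\Big(\sum_lW_l^2\Big)^{1/2}-\sqrt{n_i}\,\varsigma\Big|.
$$
Hoeffding's inequality and (7) give $\|\Delta_i\|_{\psi_2}\le CM$. The $\Delta_i$ are conditionally independent. So by (6), with probability at least $1-e^{-y}$,
$$
\sum_i\Delta_i^2\le CM^2(m+y).\tag{9}
$$

*Step 3: All trees.* By (4), with probability at least $1-e^{-u}$, both (8) and (9) hold for every code. Given $f$, take its code from Lemma 7.1 with $k=0$, so that $m+y\le C(\widehat\Gamma(f)+u)$. Consider the five numbers
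$$
\sqrt n\|f-f^*\|_2,\quad\|f-f^*\|_{L^2(\nu)},\quad\|f^{[0]}-f^*\|_{L^2(\nu)},\quad\|f^{[0]}-f^*\|_{\mathcal X},\quad\|f-f^*\|_{\mathcal X}.
$$
The first difference between neighbours is bounded by (8). The second and fourth are at most $\sigma\sqrt{L(f)}$, by (5). The third is at most $(\sum_i\Delta_i^2)^{1/2}+2M\sqrt m$, where the last term accounts for the cut points. Adding the four bounds proves the lemma. ∎

**Lemma 7.5 (A fixed tree).** For fixed $f\in\mathcal F$, with probability at least $1-e^{-u}$ we have $\widehat\Gamma(f)\le8\Gamma(f)+4u$.

*Proof.* For any set $U$, $\mathbb Ee^{N(U)}\le e^{2n\mu(U)}$. A union bound over the $2^{L(f)}$ unions of leaf cells gives $\sum_\ell(N(A_\ell)-2n\mu(A_\ell))_+\le L(f)+u$ with the stated probability. Now apply Lemma 2.2(iii). ∎

*Proof of Theorem 3.1.* Put
$$
\widehat{\mathcal E}(f)=\widehat R(f)-\widehat R(f^*)=n^{-1}\big\{\|f-f^*\|_{\mathcal X}^2-2\langle\xi,f-f^*\rangle_{\mathcal X}\big\},\qquad\gamma_f^2=\sigma^2(\widehat\Gamma(f)+u)/n.
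$$
On the events of Lemmas 7.3 and 7.4, every $f\in\mathcal F$ satisfies
$$
|\widehat{\mathcal E}(f)-\mathcal E(f)|\le C\gamma_f\big(\mathcal E(f)^{1/2}+\gamma_f\big)\le\delta\mathcal E(f)+\lambda(\widehat\Gamma(f)+u).
$$
By the definition of $\hat f_\lambda$, for every $f$,
$$
(1-\delta)\mathcal E(\hat f_\lambda)\le\widehat{\mathcal E}(\hat f_\lambda)+\lambda(\widehat\Gamma(\hat f_\lambda)+u)\le\widehat{\mathcal E}(f)+\lambda(\widehat\Gamma(f)+u)\le(1+\delta)\mathcal E(f)+2\lambda(\widehat\Gamma(f)+u).
$$
Choose a deterministic $f$ within $\lambda$ of the infimum of $\mathcal E(f)+16\lambda\Gamma(f)$, and apply Lemma 7.5 to it. Since $\Gamma\ge1$, this proves (1) with probability $1-3e^{-u}$. Replacing $u$ by $u+\log3$ only changes $C$. The argument is the same over $\mathcal F_L$. ∎

## 8 Heavier-tailed noise

With $m>2$ conditional moments, XGT obtain their rate with $n^{1-2/m}$ in place of $n$. Lemmas 7.1, 7.4 and 7.5 do not involve the noise, so only the comparison between trees has to be made robust. We combine the truncated loss differences of Audibert and Catoni (2011) with selection over nets, as in Birgé (2006).

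**Definition 8.1 (Robust tree).** For $D=1,\dots,n$, let $\mathcal N_D$ be a maximal subset of $\{f\in\mathcal F:\widehat\Gamma(f)\le D\}$ whose members are more than $4\sigma\sqrt D$ apart in $\|\cdot\|_{\mathcal X}$. These finite sets are chosen using the covariates only. With $\psi(x)=\max\{-1,\min\{x,1\}\}$ and constants $\theta,\zeta>0$, put
$$
T(f,g)=\sum_i\psi\Big(\frac\theta{\sigma^2}\big\{(Y_i-f(\mathbf X_i))^2-(Y_i-g(\mathbf X_i))^2\big\}\Big).
$$
A *candidate* is a pair $(f,D)$ with $f\in\mathcal N_D$. Its *score* is the maximum of $T(f,g)+\zeta(D-D')$ over all candidates $(g,D')$. Let $(\tilde f,\tilde D)$ be a candidate of minimal score.

**Theorem 8.2 (Two moments suffice).** Suppose that $\mathbb E\{\xi^2\mid\mathbf X\}\le K^2$ and $\sigma\ge2M+K$. For each $0<\delta<1$ there are $\theta,\zeta,C_\delta$, depending only on $\delta$, such that for every $u\ge0$, with probability at least $1-e^{-u}$,
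$$
\mathcal E(\tilde f)\le\inf_{f\in\mathcal F}\Big\{(1+\delta)\mathcal E(f)+\frac{C_\delta\,\sigma^2(\Gamma(f)+u)}n\Big\}.
$$
In particular, with $\delta=1/2$ and under the assumptions of Theorem 5.1, $\tilde f$ satisfies (2).

The proof is in Appendix C.

**Remark 8.3 (Comparison with related work).** Li and Neykov (2026) determine minimax rates under two moments for a given star-shaped class, assuming access to a norm equivalent to that of $L^2(\mu)$. The estimator $\tilde f$ is a single tree, and it uses neither $\mu$ nor any of the parameters $G_b,\Lambda_b,s,\bar\alpha,p,q$.

## 9 Conclusion

For regression trees with free thresholds, the factor $\log(nd)$ is a cost of treating all splits alike. Pricing splits by their signal-to-noise ratio and by the recency of their variable removes it, and yields the exact minimax rate over PSHAB classes.

Several questions remain. Our guarantees are statistical, and we give no efficient algorithm for either estimator. As in XGT, bounds on the signal and the noise level are assumed known. We have not optimized the dependence on $s$, and we have not treated classification.

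## Appendix A. Proofs for Section 5

The next lemma uses level-dependent thresholding, in the spirit of Birgé and Massart (2000), on anisotropic grids like those of Akakpo (2012). The additional conclusion that we need is the second bound in (10).

**Lemma A.1.** Let $h:[0,1]^d\to[-M,M]$ depend only on the coordinates in $S$, where $|S|\le s$. Suppose that $\Omega_j(h,y)\le Ry^{\alpha_j}$ for all $j\in S$ and $y>0$, where $\alpha_j\le1$, $\sum_{j\in S}\alpha_j^{-1}\le\beta^{-1}$ and $1/p<\beta+1/2$. For every integer $J\ge0$, there is $g\in\mathcal F$ that splits only on $S$, has at most $C2^J$ leaves, and satisfies
$$
\|g-h\|_{L^2([0,1]^d)}\le CR2^{-J\beta},\qquad\sum_t\log\Big(1+\frac{2^{J(1+2\beta)}|A_t|\,\omega_t^2}{R^2}\Big)\le C2^J.\tag{10}
$$
Here $C$ depends only on $s,\beta,p$.

*Proof.* We may assume that $S$ is nonempty. Replacing $p$ by $\min\{p,2\}$ preserves the hypotheses, so assume $p\le2$. Put
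$$
\epsilon=R2^{-J\beta},\qquad\kappa=p(\beta+1/2)-1>0,\qquad\theta=\min\{\kappa,p,1/2\}.
$$

*Step 1: Grids.* Let $\mathcal D_0=\{[0,1]^d\}$. The $2^k$ boxes of $\mathcal D_k$ will have common side lengths $w_j$. Obtain $\mathcal D_{k+1}$ by bisecting all of them in a coordinate $j\in S$ that maximizes $w_j^{\alpha_j}$. The numbers $w_j^{\alpha_j}$, $j\in S$, then stay within a factor two of each other. Since $\prod_{j\in S}w_j=2^{-k}$, their maximum is at most $2^{1-k\beta}$.

For $Q\in\mathcal D_k$, changing one coordinate at a time gives
$$
\frac1{|Q|}\int_Q\int_Q|h(\mathbf x)-h(\mathbf x')|^p\,d\mathbf x\,d\mathbf x'\le C\sum_{j\in S}\frac1{w_j}\int_0^{w_j}\int_{Q\cap(Q-y\mathbf e_j)}|h(\mathbf x+y\mathbf e_j)-h(\mathbf x)|^p\,d\mathbf x\,dy.
$$
Choose $\mathbf x_Q\in Q$ for which $\int_Q|h-h(\mathbf x_Q)|^p$ is at most the left side, and let $h_k=\sum_{Q\in\mathcal D_k}h(\mathbf x_Q)1_Q$. Summing over $Q$ gives $\|h-h_k\|_{L^p}\le CR2^{-k\beta}$. As $|h_k|\le M$, we also have $h_k\to h$ in $L^2$.

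For $k\ge1$, let $e_Q$ be the value of $h_k-h_{k-1}$ on $Q\in\mathcal D_k$. Then
$$
2^{-k}\sum_{Q\in\mathcal D_k}|e_Q|^p\le CR^p2^{-k\beta p},\qquad\text{and so}\qquad\sum_{Q\in\mathcal D_{J+i}}\Big(\frac{|e_Q|}{\epsilon2^{i/2}}\Big)^p\le C2^{J-i\kappa}\quad(i\ge1).\tag{11}
$$

*Step 2: Thresholding.* Keep every box of levels $1,\dots,J$. Keep $Q\in\mathcal D_{J+i}$ if $|e_Q|>\epsilon2^{i/2}$. By (11), at most $C2^{J-i\kappa}$ boxes are kept at level $J+i$, so finitely many are kept in all. The discarded terms at that level have squared $L^2$ norm at most
$$
2^{-J-i}\cdot\epsilon^22^i\cdot C2^{J-i\kappa}=C\epsilon^22^{-i\kappa}.
$$
Let $g$ be $h_0+\sum_{Q\text{ kept}}e_Q1_Q$, clipped to $[-M,M]$. The triangle inequality gives $\|g-h\|_{L^2}\le C\epsilon$.

Represent $g$ on the tree whose internal nodes are the strict ancestors of kept boxes. The number $m_k$ of internal nodes at depth $k$ is at most $2^k$, and at most the number of kept boxes of greater depth. So
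$$
m_k\le C2^{J-\theta|k-J|}.
$$
In particular, there are at most $C2^J$ leaves.

*Step 3: Oscillations.* Let $W=\sum_{Q\text{ kept}}|e_Q/\epsilon|^\theta$. By (11) and Hölder's inequality, a level $k\le J$ contributes at most $C2^k2^{(J-k)\beta\theta}\le C2^{(J+k)/2}$ to $W$. For a kept box at level $J+i$,
$$
|e_Q/\epsilon|^\theta\le2^{i\theta/2}\big(|e_Q|/(\epsilon2^{i/2})\big)^p,
$$
so that level contributes at most $C2^{J-i\kappa/2}$. Hence $W\le C2^J$.

The oscillation $\omega_t$ is at most twice the sum of $|e_Q|$ over kept boxes strictly inside $A_t$. Since $\theta\le1$, the sum of $(\omega_t/\epsilon)^\theta$ over the nodes of any one depth is at most $2W$. Using $\log(1+x)\le Cx^{\theta/4}$ and the Cauchy–Schwarz inequality, we get
$$
\sum_{t\text{ at depth }k}\log\Big(1+\frac{2^{J-k}\omega_t^2}{\epsilon^2}\Big)\le C2^{(J-k)\theta/4}\sqrt{m_kW}\le C2^{J-\theta|k-J|/4}.
$$
Summing over $k$ gives the second bound in (10). ∎

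*Proof of Theorem 5.1.* Call $b$ *active* if the second entry of its minimum in $\Psi$ is the smaller one. Let $U$ be the union of the inactive pieces, so that $n\mu(U)\le c_{\max}\Psi$. If no piece is active, then $\Psi=n$ and $f=0$ suffices.

Otherwise, delete from the tree of $(G_b)$ every subtree with no active leaf, and contract each node left with one child. The resulting *top tree* has one leaf cell $G_b'$ for each active $b$, and $G_b'\setminus U=G_b$.

Fix an active $b$. By monotonicity of $\Omega_j$, and since $(\alpha q)^{1/q}\le2$ for $\alpha\le1$, we have $\Omega_j(f^*|_{G_b},y)\le2\Lambda_by^{\alpha_{bj}}$. After rescaling $G_b$ to the unit cube, Lemma A.1 therefore applies with $R^2=4v_b/|G_b|$. Take the least $J\ge0$ with $2^J\ge L_b$. Scale the resulting tree back, and attach it at the leaf $G_b'$. Doing this for all active $b$ defines $f$.

Since $v_bL_b^{-2\beta}=\sigma^2L_b/n$, the first bound in (10) gives
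$$
\mathcal E(f)\le4M^2\mu(U)+C\sum_{b\text{ active}}\sigma^2L_b/n\le C\sigma^2\Psi/n.
$$

Let $\nu=n\mu(\cdot\setminus U)$. By Lemma 2.2(i), the splits of the top tree contribute at most
$$
\sum_{b\text{ active}}\big\{\log d+\log(2+2c_{\max}n|G_b|)\big\}
$$
to $\Gamma(f;\nu)$.

The subtree attached at $G_b'$ has at most $C(1+L_b)$ nodes, and they are consecutive in preorder. The first use of a coordinate in this subtree has rank at most $d$, and every later use has rank at most $s$. If $\tilde A_t$ denotes the rescaled cell of one of its nodes, then
$$
z_t(\nu)\le c_{\max}n|G_b||\tilde A_t|\,\omega_t^2/\sigma^2=4c_{\max}L_b^{1+2\beta}|\tilde A_t|\,\omega_t^2/R^2.
$$
By (10), the subtree therefore contributes at most $s\log d+C(1+L_b)$.

Altogether $\Gamma(f;\nu)\le C\Psi$. Lemma 2.2(iii) now gives $\Gamma(f)\le4\Gamma(f;\nu)+4n\mu(U)\le C\Psi$. ∎

## Appendix B. Proofs of the lower bounds

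Both proofs use the following estimate. Suppose that a function $h$ on $G$ depends on at most $s$ coordinates, is bounded by $a$, and is $Cak$-Lipschitz in each coordinate, with $k\ge1$. Then $\Omega_j(h,y)\lesssim a|G|^{1/p}\min\{1,ky\}$. For $\boldsymbol\alpha=(\bar\alpha,\dots,\bar\alpha)$ with $\bar\alpha<1$, integration gives
$$
\|h\|_{B^{\boldsymbol\alpha}_{p,q}(G)}\lesssim a|G|^{1/p}k^{\bar\alpha}.\tag{12}
$$

### B.1 Proof of Theorem 6.3

*Upper bound.* Condition (a) says that $v_b\ge c_0^2M^2|G_b|$. So $n|G_b|\le CL_b^{1+2\beta}$, and $\log(1+n|G_b|)\le C(1+L_b)$. Thus $\Psi$ is at most a constant times the sum in (3). Since $\Psi\ge1$ and the estimator does not depend on $u$, integrating the tail bound (2) proves the upper bound.

*Lower bound.* We draw the restrictions of $f^*$ to the pieces independently, each uniformly from a finite family. The loss is a sum over pieces. It therefore suffices to bound from below the Bayes risk on one piece $G=G_b$ when the other restrictions are known.

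Call a coordinate *long* if the corresponding side of $G$ has length at least $c_0$. Suppose that, for some $D,k\ge1$, a family $\mathcal H$ of functions on the unit cube has the following properties:

* each member is bounded by one, depends on at most $s$ coordinates, all of them long, and is $Ck$-Lipschitz in each;
* distinct members are at $L^2$ distance at least $c$;
* $|\mathcal H|\ge4$ and $\log|\mathcal H|\ge cD$.

Transport $\mathcal H$ affinely to $G$ and multiply it by $a$, where $a^2=c_1M^2\min\{1,D/(n|G|)\}$. The Kullback–Leibler divergence between any two of the resulting laws of the data is at most $2nc_{\max}a^2|G|/K^2$. For small $c_1$, this is at most $\frac14\log|\mathcal H|$.

By Fano's inequality, the average error probability of any test is then at least $1-(\frac14\log|\mathcal H|+\log2)/\log|\mathcal H|\ge1/4$. So the Bayes risk on $G$ is at least a constant times
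$$
a^2|G|\asymp\frac{\sigma^2}n\min\{n|G|,D\}.\tag{13}
$$
By (12), the family lies in the Besov ball provided that $a^2k^{2\bar\alpha}|G|/v_b$ is at most a sufficiently small constant. We use two families.

*Smoothness.* Take $D=\max\{1,L_b\}$ and $k=\lceil16D^{1/s}\rceil$. Divide the cube into $m=k^s$ equal boxes along $s$ long coordinates. On each box place a product of $s$ tent functions of height one.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{m/8}$ subsets of the boxes whose pairwise symmetric differences have size at least $m/8$. The corresponding sums of bumps form a family $\mathcal H$ as above.

If $D=1$, then $a^2k^{2\bar\alpha}|G|\le Cc_1v_b$ by (a). If $D=L_b$, then $a^2k^{2\bar\alpha}|G|\le Cc_1M^2L_b^{1+2\beta}/n\le Cc_1v_b$. In both cases the family lies in the ball when $c_1$ is small.

*Selection.* If $d\ge16$, take the functions $2x_j-1$ with $j$ long, and put $k=1$ and $D=\log(ed)$. There are at least $\sqrt d\ge4$ of them, and they are orthogonal with squared norm $1/3$. By (a), this family also lies in the ball. If $d<16$, then $\log(ed)<4$, and the first family suffices.

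For each $b$, choose the family that makes (13) larger. Summing over $b$ proves (3). ∎

### B.2 Proof of Theorem 6.6

Put
$$
\rho=\big(\log(nd)/n\big)^{2\beta/(1+2\beta)},\qquad L_0=\big\lceil(n/\log(nd))^{1/(1+2\beta)}\big\rceil,\qquad\phi(L)=L\log(edn/L).
$$
For small $c$ we have $3\le L_0\le2n^{1/(1+2\beta)}$. Hence $\phi(L)\gtrsim n\rho$ for $L_0\le L\le n$. Let $k=\lceil(2L_0)^{1/s}\rceil$ and
$$
f^*(\mathbf x)=a\sqrt\rho\sum_{j=1}^s\cos(2\pi kx_j).
$$
Since $\sqrt\rho\,k^{\bar\alpha}\le C$, estimate (12) shows that $f^*\in\mathcal B$ when $a$ is a small constant.

*Step 1: Small trees underfit.* We compare leaf volumes with within-leaf variances, as in Tan, Agarwal and Yu (2022). If $L\le L_0$, the leaves of volume less than $k^{-s}$ cover at most half of the cube. Each other leaf has a side of length at least $1/k$ in some coordinate $j\le s$.

Whole periods cover at least half of that side, so $\cos(2\pi kx_j)$ has variance at least $1/4$ on the leaf. The coordinates are independent on a leaf. Hence every $f\in\mathcal F_L$ has $\mathcal E(f)\ge a^2\rho/8$.

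*Step 2: Large trees can fit noise.* Let $L_0<L\le cn/\log(ed)$. Let $m$ be the power of two in $(L/6,L/3]$, and put $H=\log(edn/m)$. For a constant $A\ge24$ chosen below, set
$$
J=\lfloor n/(mAH)\rfloor,\qquad w=n/(mJ).
$$
As $c\to0$, we have $H\to\infty$ and $mH/n\to0$, uniformly in $L$. So if $c$ is small in terms of $A$, then
$$
J\ge2,\qquad AH\le w\le2AH,\qquad H/2\le\log(dJ)\le H.
$$

Cut the cube into $m$ equal strips along $x_1$. Cutting a strip into $J$ equal parts along each coordinate in turn defines $dJ$ *slabs*. A slab contains $w$ sample points in expectation, and the symmetric difference of two slabs contains at least $w$ in expectation.

Call a strip *good* if each of its slabs contains at most $2w$ points and each symmetric difference contains at least $w/2$. By Chernoff's bounds, a strip fails to be good with probability at most $(dJ)^2e^{-w/8}\le e^{-H}$. With probability at least $1-2e^{-H}$, at least $m/2$ strips are therefore good.

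Condition on such covariates. In each good strip, select the slab with the largest sum of noise variables, and let $Z$ be the total of these sums. Sudakov's inequality states that $r$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $\Delta$ have expected maximum at least a universal constant times $\Delta\sqrt{\log r}$ (Boucheron et al., 2013, Chapter 13). It gives $\mathbb EZ\ge2c_1m\sqrt{wH}$ for a universal $c_1$.

Moreover, $Z$ is a $\sqrt{2wm}$-Lipschitz function of the noise. By Gaussian concentration, $Z\ge c_1m\sqrt{wH}$ with probability at least $1-e^{-c_1^2mH/4}$.

Let $g$ equal $b=(c_1/4)\sqrt{H/w}$ on the selected slabs and zero elsewhere. Choose $A$ so large that $c_1/(4\sqrt A)\le M$. Then $g\in\mathcal F_{3m}\subset\mathcal F_L$, and
$$
2\langle\xi,g\rangle_{\mathcal X}-2\|g\|_{\mathcal X}^2\ge2bZ-4b^2wm\ge c_1^2mH/4\ge c_2\phi(L),\qquad c_2=c_1^2/24.\tag{14}
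$$
We have $e^{-H}\le m/n$ and $H\ge\log(1/c)$. For small $c$, the failure probabilities therefore sum to at most $1/4$ over all powers of two $m\le cn$. So (14) holds for all $L$ in the present range with probability at least $3/4$.

*Step 3: ERM must overfit.* Apply Lemmas 7.3 and 7.4 with $\sigma=2M$ and $u=3$. Also assume that $\langle\xi,f^*\rangle_{\mathcal X}\le2\|f^*\|_{\mathcal X}$, which fails with probability less than $0.03$. These events and (14) hold together with probability greater than $1/2$.

Since $\widehat R(\check f_L)\le\widehat R(g)$,
$$
2\langle\xi,\check f_L-f^*\rangle_{\mathcal X}\ge2\langle\xi,g-f^*\rangle_{\mathcal X}-\|g-f^*\|_{\mathcal X}^2\ge c_2\phi(L)-2\|f^*\|_{\mathcal X}^2-4\|f^*\|_{\mathcal X}.
$$
We have $\|f^*\|_{\mathcal X}^2\le s^2a^2n\rho\lesssim a^2\phi(L)$ and $\phi(L)\ge1$. So for small $a$, the right side is at least $c_2\phi(L)/2$.

On the other hand, $\widehat\Gamma(\check f_L)\le3\phi(L)$ by Lemma 2.2(ii). The two lemmas therefore bound the left side by
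$$
C'\sqrt{\phi(L)}\,\Big(\sqrt{n\mathcal E(\check f_L)}+M\sqrt{\phi(L)}\Big),
$$
with $C'$ universal. For $M\le M_0=c_2/(4C')$, it follows that $n\mathcal E(\check f_L)\gtrsim\phi(L)\gtrsim n\rho$. Together with Step 1, this proves the theorem. ∎

## Appendix C. Proof of Theorem 8.2

Fix a small $\eta\in(0,1/2)$ and set $\theta=\eta/16$. Write
$$
e(f)=\|f-f^*\|_{\mathcal X}^2/\sigma^2,\qquad\Phi(f,D)=\theta e(f)+\zeta D.
$$
Steps 1 and 2 are conditional on the covariates.

*Step 1: Counting candidates.* By Lemma 7.1, each $g\in\mathcal N_D$ is within $\sigma\sqrt D$ of a vector $g^{[0]}\in V_c$, where $|c|\le2D$ and $\dim V_c\le4D$. By (4), there are at most $e^{8D}$ such codes. The vectors $g^{[0]}$ of distinct members are more than $2\sigma\sqrt D$ apart. Comparing volumes within each $V_c$ gives
$$
\#\{g\in\mathcal N_D:e(g)\le y^2D\}\le e^{8D}(y+2)^{4D}.
$$
Summing over the shells $(y-1)^2D\le e(g)<y^2D$, for $y=1,2,\dots$, we obtain
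$$
\sum_{g\in\mathcal N_D}\exp\{-\eta\theta e(g)/2\}\le\Big(\sum_{y\ge1}(y+2)^4\exp\{8-\eta\theta(y-1)^2/2\}\Big)^D=\exp(C_\eta D).\tag{15}
$$

*Step 2: Comparisons.* Let $x_i$ be the argument of $\psi$ in the $i$-th term of $T(f,g)$, so that
$$
x_i=\theta\sigma^{-2}\,(g-f)(\mathbf X_i)\,\{2Y_i-(f+g)(\mathbf X_i)\}.
$$
The last factor has second moment at most $4K^2+16M^2\le4\sigma^2$. Hence
$$
\sum_i\mathbb Ex_i=\theta(e(f)-e(g)),\qquad\sum_i\mathbb Ex_i^2\le8\theta^2(e(f)+e(g)).
$$
Since $\exp\psi(x)\le1+x+x^2$ for all real $x$,
$$
\mathbb E\exp T(f,g)\le\exp\big\{(1+\eta/2)\theta e(f)-(1-\eta/2)\theta e(g)\big\}.
$$

Let $(f_0,D_0)$ minimize $\Phi$ over the candidates, with minimum $\Phi_0$. Take $\zeta\ge(C_\eta+\log2)/\eta$. By (15),
$$
\sum_{(g,D)}\mathbb E\exp\big\{T(f_0,g)-(1+\eta)\theta e(f_0)+(1-\eta)\theta e(g)-\eta\zeta D\big\}\le\sum_{D\ge1}2^{-D}=1.
$$
So with probability at least $1-e^{-u}$, every candidate satisfies
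$$
T(f_0,g)+\zeta(D_0-D)\le(1+\eta)\Phi_0-(1-\eta)\Phi(g,D)+u.
$$
On this event, the score of $(f_0,D_0)$ is at most $2\eta\Phi_0+u$. Because $T$ is antisymmetric, the score of $(\tilde f,\tilde D)$ is at least $(1-\eta)\Phi(\tilde f,\tilde D)-(1+\eta)\Phi_0-u$. Therefore
$$
(1-\eta)\Phi(\tilde f,\tilde D)\le(1+3\eta)\Phi_0+2u.\tag{16}
$$

*Step 3: Population norms.* Fix $f\in\mathcal F$, and work also on the events of Lemmas 7.4 and 7.5. Let $D=\lceil\widehat\Gamma(f)\rceil\le9\Gamma(f)+4u$. If $D>n$, the desired bound for this $f$ is trivial, because $\mathcal E(\tilde f)\le\sigma^2$.

Otherwise, some member of $\mathcal N_D$ is within $4\sigma\sqrt D$ of $f$. Lemma 7.4 then gives
$$
\Phi_0/\theta\le(1+\eta)\,n\mathcal E(f)/\sigma^2+C_{\eta,\zeta}(D+u).
$$
Increase $\zeta$, if necessary, so that $\zeta/\theta\ge C/\eta$. Since $\widehat\Gamma(\tilde f)\le\tilde D$, Lemma 7.4 also gives
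$$
n\mathcal E(\tilde f)/\sigma^2\le(1+\eta)e(\tilde f)+C(\tilde D+u)/\eta\le(1+\eta)\Phi(\tilde f,\tilde D)/\theta+Cu/\eta.
$$
Combining these two bounds with (16) yields
$$
\mathcal E(\tilde f)\le\frac{(1+\eta)^2(1+3\eta)}{1-\eta}\,\mathcal E(f)+\frac{C'_\eta\,\sigma^2(\Gamma(f)+u)}n
$$
with probability at least $1-3e^{-u}$. Choose $\eta$ so that the leading factor is at most $1+\delta$. Then choose a deterministic $f$ that minimizes the right side to within $\sigma^2/n$. Since $\Gamma\ge1$, replacing $u$ by $u+\log3$ completes the proof of the oracle inequality. The last assertion of the theorem follows from Theorem 5.1. ∎
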